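# On Hidden Edges and the Limits of Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing edge in a causal graph can be read in two ways. In the diagram of a structural causal model (SCM), it denies a functional dependence or a confounder. In a causal Bayesian network (CBN), it asserts invariances among experiments. Bareinboim, Correa, Ibeling, and Icard proved that the first reading implies the second. We determine how badly the converse can fail. For every $n\ge2$ we construct a positive SCM on $n$ six-valued variables that has a path as a CBN, with $n-1$ arrows and $n-1$ bidirected edges. Yet every acyclic SCM with the same interventional distributions has both an arrow and a bidirected edge between every two variables. No sparser CBN can do this. A binary variant forces a $1-o(1)$ fraction of all edges even if each experiment need only be matched to within $1/100$.

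We then give a polynomial-time criterion under which every positive finite-domain SCM with CBN $\mathcal G$ can be rebuilt on a diagram $\mathcal H$ without changing any experiment, where bidirected edges permit dependent noise. The criterion is also necessary when $\mathcal H=\mathcal G$, when $\mathcal H$ leaves confounding unrestricted, and when $\mathcal H$ has no arrow inside a C-component of $\mathcal G$. For experiments that also record the values they overwrite, it is necessary and sufficient for all pairs of graphs.

## 1 Introduction

A scientist who omits an arrow from a causal graph may mean that one mechanism ignores a certain variable. She may instead mean that manipulating this variable makes no difference in the appropriate experiments. The first claim concerns how the system works, and the second concerns what can be measured. Much of the appeal of causal graphs lies in passing from one claim to the other.

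Bareinboim et al. [2021] made both claims precise in the presence of unobserved confounding. They defined semi-Markovian CBNs entirely within the interventional layer (Layer 2) of Pearl's hierarchy, and proved that the diagram of an SCM is a CBN for its interventional distributions (their Theorem 27.4). An SCM may have further edges that its CBN does not need. In their Example 27.6 such an edge is harmless, since another SCM explains the same experiments without it. This suggests a converse: when the experiments on an SCM have a sparse CBN, some comparably sparse SCM should explain them.

It is known that one cannot always keep exactly the same graph. The inequalities of Bell [1964] and Pearl [1995] can force an arrow that transmits no signal, a point developed by Wood and Spekkens [2015]. Bilocality inequalities can likewise force a dependence between sources [Branciard et al. 2012]. Closest to our question, Chaves et al. [2017] classified multipartite Bell scenarios by the inputs that each output may read, and examined, in detail for three parties, which classes reproduce all nonsignaling correlations.¹ We ask how many edges of both kinds can be forced on a general causal graph, and which ones.

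**Theorem 1, informal version.** *All experiments on a system can obey the constraints of a path while every SCM that explains them has a complete diagram.* ■

¹ Tian et al. [2006] characterized the interventional distributions of SCMs when no diagram is prescribed. Kang and Tian [2006] and Sachs et al. [2026] derive inequalities for a given diagram, and Evans [2022] characterizes the hidden-variable graphs that have no observational inequalities. Ansanelli et al. [2024] and Carey et al. [2025] compare the experiments generated by two latent structures, whereas we compare a structure with a CBN. Emadi [2026] measures how much a lower layer leaves undetermined. Our bounds concern structure that Layer 2 does determine and that its graph fails to display.

### 1.1 Roadmap

Section 2 expresses both readings of a graph through the responses of the mechanisms. Section 3 proves Theorem 1 and a version that tolerates constant error (Theorem 2). Section 4 gives the graphical criterion (Theorem 3). It follows that Theorem 1 is optimal, and that the converse of Theorem 27.4 holds for a graph exactly when the graph avoids two small patterns. Section 5 states what remains open.

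### 1.2 Notation

The set $\mathbf V$ of endogenous variables is finite, and so are their domains. All SCMs are acyclic. The mechanism of $V_i$ is $f_i$, and $U_i$ collects its exogenous arguments. An SCM is *positive* if its observational distribution has full support. We write $\mathcal M\sim_2\mathcal M'$ when two SCMs have the same observational and interventional distributions.

Graphs have arrows, which form no cycle, and bidirected edges. The set $\mathrm{Pa}(T)$ contains all parents in $\mathcal G$ of members of $T$, and it may intersect $T$. The words *adjacent*, *path*, *connected*, and *component* refer to the bidirected edges of $\mathcal G$ unless stated otherwise. Thus the components of $\mathbf V$ are the C-components. Equations between bits are taken modulo 2.

## 2 Structural Causal Models and Causal Bayesian Networks

We begin with the mechanistic reading of a graph.

**Definition 1 (Fitting a Diagram).** An SCM *fits* $\mathcal H$ if

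1. the endogenous arguments of each $f_i$ are parents of $V_i$ in $\mathcal H$; and
2. $(U_i)_{i\in T_1}$ and $(U_i)_{i\in T_2}$ are independent whenever $T_1,T_2$ are disjoint and no bidirected edge of $\mathcal H$ joins them.² ■

The experimental reading is Definition 27.15 of Bareinboim et al. [2021].

**Definition 2 (CBN).** Consider $X\subseteq\mathbf V$, its complement $T$, a topological order of $\mathcal G_{\overline X}$, and $V_i\in T$. Let $C$ be the component of $V_i$ among the members of $T$ up to $V_i$, and put $Pa_i^+=(C\cup\mathrm{Pa}(C))\setminus\{V_i\}$. The graph $\mathcal G$ is a *CBN* for a positive SCM if, for all such choices:

1. $P(t\mid do(x))$ is the product of the terms $P(v_i\mid do(x),pa_i^+)$;
2. each term is unchanged by further interventions outside $Pa_i^+\cup\{V_i\}$;
3. each term is unchanged when $\mathrm{Pa}(C)\setminus C$ is set by intervention instead of observed. ■

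² As in Definition 27.12 of Bareinboim et al. [2021], a bidirected edge permits shared or dependent exogenous variables. All our impossibility proofs use condition 2 only for single vertices. They therefore also hold if only pairwise independence is demanded, and also if confounders must be mutually independent.

### 2.1 Responses—What Experiments Reveal

From now on $x$ denotes an assignment to all of $\mathbf V$, unless stated otherwise.

**Definition 3 (Responses).** The *response* of $V_i$ to $x$ is $W_i(x)=f_i(x,U_i)$. The *agreement set* at $x$ is $\{V_i:W_i(x)=x_i\}$. We write $Q[T](x)$ for the probability that it contains $T$. ■

The law of $W(x)$ is what one would measure by recording each variable just before overwriting it, as in Richardson and Robins [2013]. Ordinary experiments reveal somewhat less.

**Lemma 1.** We have $Q[T](x)=P(x_T\mid do(x_{\mathbf V\setminus T}))$. Hence $\mathcal M\sim_2\mathcal M'$ if and only if their agreement sets have the same law at every $x$. For binary variables, this holds if and only if $W(x)$ has the same law in both models at every $x$.

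*Proof.* The intervened model has a unique solution. That solution is $x_T$ exactly when $x$ satisfies the equations of $T$. Inclusion–exclusion recovers the law of the agreement set from $Q$. For binary variables, this set and $x$ determine $W(x)$. ■

This use of inclusion–exclusion is due to Tian et al. [2006]. The next lemma restates Definition 2 through the factorization of Tian and Pearl [2002].

**Lemma 2.** A graph $\mathcal G$ is a CBN for a positive SCM if and only if, for every $T$:

- (F1) $Q[T]=\prod_C Q[C]$, where $C$ ranges over the components of $T$;
- (F2) $Q[T]=\sum_{x_j}Q[T\cup\{V_j\}]$ whenever $V_j\notin T\cup\mathrm{Pa}(T)$.

In that case $Q[T]$ depends only on the coordinates in $T\cup\mathrm{Pa}(T)$.

*Proof.* The last sentence follows from (F2).

Suppose that $\mathcal G$ is a CBN, and fix a topological order of it. By conditions 2 and 3, the term of $V_i$ equals $P(x_i\mid x_{C\setminus V_i},do(x_{\mathbf V\setminus C}))$. The set $C$ is the same whether it is computed in $T$ or in the component of $T$ containing $V_i$. Condition 1 therefore gives (F1). CBNs satisfy the do-calculus [Bareinboim et al. 2021, Theorem 27.5]. In (F2), the vertex $V_j$ is isolated once all edges into $\mathbf V\setminus T$ are removed, so Rule 3 deletes $do(x_j)$ and gives the identity.

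Conversely, take the data of Definition 2. Sum out the members of $T$ after $V_i$ by (F2), last first. Then (F1) shows that the conditional probability of $v_i$ given its predecessors is $Q[C]/Q[C\setminus V_i]$. This depends only on $v_i$ and $pa_i^+$, which gives condition 1. Further interventions outside $C$ keep the order topological and leave $C$ unchanged, which gives conditions 2 and 3. ■

### 2.2 Local Families—A Source of Examples

It is often convenient to specify the responses first and the mechanisms afterward.

**Definition 4 (Local Family).** A family of laws for $W(x)$, one for each $x$, is *local* for $\mathcal G$ if, for every $T$:

- (R1) the vectors $W_C(x)$, for the components $C$ of $T$, are mutually independent at each $x$;
- (R2) the law of $W_T(x)$ depends only on $x_{\mathrm{Pa}(T)}$.

To *add noise* $\eta$ is to replace each coordinate, independently and with probability $\eta$, by a uniform value. ■

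Adding noise $\eta>0$ preserves locality and gives every law full support.

**Lemma 3.**

(a) Every local family is the response family of some SCM.

(b) If the response family of an SCM is local for $\mathcal G$ and has full support, then the SCM is positive and $\mathcal G$ is a CBN for it.

(c) If no SCM fitting $\mathcal H$ has a given response family, the same is true after adding sufficiently small noise. The analogous statement holds for the quantities $Q$.

*Proof.* (a) Number the variables in a topological order of $\mathcal G$. By (R2), the law of $W_{\le i}(x)$ depends only on $x_{<i}$. For $i=1,2,\dots$ and each $x_{<i}$, draw $g_i(x_{<i})$ from its conditional law given the earlier responses. Use the random function $g_i$ as $U_i$.

(b) We have $P(x)=Q[\mathbf V](x)>0$. Condition (R1) gives (F1). In (F2), the law of $W_{T\cup V_j}(x)$ does not depend on $x_j$, so the sum is a marginalization.

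(c) Up to its responses, an SCM fitting $\mathcal H$ is a law on a finite set of tuples of functions, subject to independence constraints. These laws form a compact set. Their response families and their quantities $Q$ are continuous images of it. ■

Our basic examples are *parity families*. The variables are binary, and $W(x)$ is uniform on the solutions of one equation

$$\sum_{i\in E(x)}W_i=e(x). \tag{1}$$

We require that $E(x)$ be nonempty and connected, and that every $x'$ agreeing with $x$ on $\mathrm{Pa}(E(x))$ have the same equation. Such a family is local. Indeed, $W_T(x)$ is uniform unless $E(x)\subseteq T$. In that case the equation lies within one component of $T$ and is determined by $x_{\mathrm{Pa}(T)}$.³

**Example 1.** Let $\mathcal G$ consist of $V_2\to V_3$ and $V_1\leftrightarrow V_2\leftrightarrow V_3$, and take the equation $W_3+W_2+x_2W_1=0$. By Lemma 1, it holds in every SCM with the same experiments. Let $x^0,x^1$ differ only in having $x_2=0,1$. No variable is an argument of its own mechanism, so $W_2(x^0)=W_2(x^1)$. Hence

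$$W_3(x^0)+W_3(x^1)=W_1(x^1).$$

The left side is a function of $U_3$, and the right side is a fair bit determined by $U_1$. The edge $V_1\leftrightarrow V_3$ is forced, although $\mathcal G$ omits it. ■

³ For constant $E$ these are the boxes of Popescu and Rohrlich [1994] and their multipartite versions [Barrett and Pironio 2005]. Summing such an equation over a cube of inputs is a standard argument in that literature, and so is the sequential simulation in Lemma 3(a).

## 3 Hidden Edges—An Extremal Perspective

Example 1 forces a single edge. One cannot simply impose many such equations at once, because the sum of two overlapping equations may violate locality. We will instead let the assignment $x$ decide which equations are active.

### 3.1 A Path That Forces Every Edge

The *double path* has the edges $V_i\to V_{i+1}$ and $V_i\leftrightarrow V_{i+1}$ for $1\le i<n$.

**Theorem 1 (Hidden Edges), formal version.** For every $n\ge2$ there is a positive SCM $\mathcal M$ on six-valued variables $V_1,\dots,V_n$ such that:

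(a) the double path is a CBN for $\mathcal M$;

(b) if $\mathcal M'\sim_2\mathcal M$ fits $\mathcal H$, then $\mathcal H$ contains $V_a\to V_b$ and $V_a\leftrightarrow V_b$ for all $a<b$.

*Proof.* Write $x_i=(s_i,m_i)$, with a *sign* $s_i\in\{0,1\}$ and a *mode* $m_i\in\{0,1,2\}$. Call $(a,b)$ a *window* of $x$ if $b\ge a+2$ and

$$m_a\ne0,\qquad m_{a+1}=\dots=m_{b-1}=0,\qquad s_a=\dots=s_{b-3}=0,\qquad s_{b-2}=1.$$

Its *body* is $I_{ab}=\{a+1,\dots,b\}$. The start $a$ determines $b$, and any later window starts at $b$ or beyond. Bodies of distinct windows are therefore disjoint.

Put $\varepsilon=1/(100n)$. Take the following independent exogenous variables: fair bits $R_i$ and $\Lambda_i$, Bernoulli$(\varepsilon)$ bits $Z_i$ and $N_i$, and uniform $\Theta_i\in\{1,\dots,100n\}$. With $s_0=0$, define $W_i(x)=(S_i,M_i)$ by

$$M_i=\begin{cases}2&\text{if }Z_i=1,\\ 1&\text{if }Z_i=0\text{ and }\Theta_i\le1+\Lambda_{i-1}+\Lambda_i+s_{i-1}\text{ (an integer sum)},\\ 0&\text{otherwise,}\end{cases}$$

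$$S_b=\begin{cases}R_{a+1}+\dots+R_{b-1}+N_b+s_{b-1}\,\mathbb 1_{\{m_a=2\}}\,(1-Z_a)&\text{if }(a,b)\text{ is a window},\\ R_b&\text{if no window ends at }b.\end{cases} \tag{2}$$

Each response reads only earlier coordinates of $x$, so these equations define an acyclic SCM $\mathcal M$. The bits $N_b$ ensure that every $W(x)$ has full support.

*Part (a).* Fix $x$ and $T$. Suppose that a window has $b\in T$ but $I_{ab}\not\subseteq T$. For $i\in I_{ab}\setminus T$, the bit $R_i$ enters $W_T$ only through $S_b$. We may thus replace $S_b$ by $R_b$ without changing the law of $W_T$.

After all these replacements, the responses on a maximal interval $[p,q]$ of $T$ are a fixed function of $x_{p-1},\dots,x_{q-1}$ and of the exogenous variables indexed by $[p-1,q]$. These index sets are disjoint for distinct maximal intervals. The family is therefore local, and Lemma 3(b) applies.

*Part (b), consecutive pairs.* Under intervention on all other variables, $V_i$ has mode 1 with probability $(1-\varepsilon)\varepsilon(2+s_{i-1})$. This forces $V_{i-1}\to V_i$. By acyclicity, each mechanism of $\mathcal M'$ reads only earlier variables.

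Next take $x$ with all signs 0 and all modes 1. It has no windows, and the shared bit $\Lambda_i$ gives $Q[\{V_i,V_{i+1}\}]>Q[V_i]\,Q[V_{i+1}]$. This forces $V_i\leftrightarrow V_{i+1}$.

*Part (b), distant pairs.* Let $b\ge a+2$. Choose four assignments $x^{m,s}$ that have the window $(a,b)$ and $x_b=(0,0)$, and differ only in $m_a=m\in\{1,2\}$ and $s_{b-1}=s\in\{0,1\}$. In either model define, at $x=x^{m,s}$,

$$\beta_i^{m,s}=\mathbb 1_{\{W_i(x)\ne x_i\}}+s_i,\qquad \Sigma^{m,s}=\sum_{i\in I_{ab}}\beta_i^{m,s}.$$

Let $\Omega$ be the event that $V_a$ belongs to the agreement set at $x^{2,s}$. In both models this event does not depend on $s$, and it has positive probability.

In $\mathcal M$, suppose that $N_b=0$ and that $Z_i=0$ and $\Theta_i>4$ throughout $I_{ab}$. These conditions are independent of $\Omega$ and fail with probability at most $(5n-4)\varepsilon$. When they hold, $\beta_i^{m,s}=S_i$ on $I_{ab}$, so (2) gives

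$$\Sigma^{m,s}=s\,\mathbb 1_{\{m=2\}}(1-Z_a).$$

Now $P(Z_a=1)=\varepsilon$, while $\Omega$ implies $Z_a=1$. For each $s$ we obtain

$$P(\Sigma^{1,s}=0)\ge0.95,\qquad P(\Sigma^{2,s}=s)\ge0.95,\qquad P(\Sigma^{2,s}=0\mid\Omega)\ge0.95. \tag{3}$$

Each inequality concerns a single agreement set, so it also holds in $\mathcal M'$.

The response $W_{b-1}(x^{m,s})$ does not depend on $s$. The event that its mode is 0 is the disjoint union of two agreement events, one for each $s$. Hence this event has probability at least $0.95$ in $\mathcal M'$, as it does in $\mathcal M$, both unconditionally and given $\Omega$. On this event $\beta_{b-1}^{m,0}=\beta_{b-1}^{m,1}$. For $a<i<b-1$ the equality $\beta_i^{m,0}=\beta_i^{m,1}$ always holds. Consequently, on this event,

$$D^m:=\beta_b^{m,0}+\beta_b^{m,1}=\Sigma^{m,0}+\Sigma^{m,1}.$$

A union bound with (3) gives, in $\mathcal M'$,

$$P(D^1=0)\ge0.85,\qquad P(D^2=1)\ge0.85,\qquad P(D^2=0\mid\Omega)\ge0.85.$$

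Without $V_a\to V_b$ we would have $D^1=D^2$, contradicting the first two bounds. Moreover, $D^2$ is a function of $U_b$ and $\Omega$ is determined by $U_a$. The last two bounds show that they are dependent, which forces $V_a\leftrightarrow V_b$. ■

### 3.2 Approximate Explanations

The proof above applies inclusion–exclusion over long windows, which can amplify small errors. One might hope that a sparse SCM always explains the experiments approximately. Allowing the CBN a single vertex of high degree rules this out.

**Theorem 2 (Robust Hidden Edges).** Let $k\ge2$ and $n=k+\lceil2\log_2k\rceil$. There is a positive SCM $\mathcal M$ on $n$ binary variables, having a CBN with fewer than $2n$ edges, with the following property. If $\mathcal M'$ fits $\mathcal H$ and matches every interventional distribution of $\mathcal M$ to within total variation $1/100$, then $\mathcal H$ has at least $\binom k2$ arrows and $\binom k2$ bidirected edges.

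*Proof.* The variables are $V_1,\dots,V_k$ and $n-k$ selector bits. The graph has an arrow from each selector bit to $V_1$, the arrows $V_1\to\dots\to V_k$, and the edges $V_1\leftrightarrow V_b$ for $b\ge2$. The selector coordinates of $x$ choose one of the following $(k-1)^2$ equations, with each equation chosen by at least one selector value:

$$W_1+W_b=x_{b-1}\qquad(2\le b\le k), \tag{4}$$

$$W_1+W_{a+1}+W_b=x_ax_{b-1}\qquad(1\le a\le b-2,\ b\le k), \tag{5}$$

$$W_1+W_b+x_{b-1}W_a=0\qquad(2\le a<b\le k). \tag{6}$$

This is a parity family. Add noise $1/300$ and obtain $\mathcal M$ from Lemma 3. In $\mathcal M$, the chosen equation fails with probability at most $0.01$.

For a set $E$ of at most three variables, the expectation of $(-1)^{\text{number of agreements in }E}$ is $\sum_{F\subseteq E}(-2)^{|F|}Q[F]$. It differs between the models by at most $26/100$. In $\mathcal M'$, the chosen equation therefore fails with probability at most $0.14$ at each $x$. In particular, any four instances hold together with positive probability.

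Suppose inductively that $\mathcal H$ contains $V_1\to\dots\to V_{b-1}$. Then $W_1$ does not depend on $x_{b-1}$, and (4) forces $V_{b-1}\to V_b$.

Next sum (5) over the four values of $(x_a,x_{b-1})$, holding the other coordinates fixed. The terms $W_1$ and $W_{a+1}$ cancel because they ignore $x_{b-1}$, while the right sides sum to 1. Thus $W_b$ cannot ignore $x_a$.

Finally, summing (6) over $x_{b-1}$ shows that a function of $U_b$ equals $W_a$ with probability at least $0.72$. Equation (4) shows the same for $a=1$. Each value of $W_a$ has probability at most $0.51$, so this is impossible if $U_a$ and $U_b$ are independent. ■

## 4 Hidden Edges—A Graphical Perspective

We now ask which edges must be added to a CBN before it can be read as a diagram of mechanisms.

**Definition 5 (Host).** Let $\mathcal G$ and $\mathcal H$ be graphs on $\mathbf V$. We say that $\mathcal H$ *hosts* $\mathcal G$ if, for all finite domains and every positive SCM $\mathcal M$ with CBN $\mathcal G$, some $\mathcal M'\sim_2\mathcal M$ fits $\mathcal H$.

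We say that $\mathcal H$ *hosts the responses of* $\mathcal G$ if, for all finite domains, every family that is local for $\mathcal G$ and has full support is the response family of an SCM fitting $\mathcal H$. ■

The second notion is the counterpart of the first for experiments that record the values they overwrite. Both are governed by the following construct.

**Definition 6 (Shield).** Let $S$ be a nonempty connected set. A *shield* of $S$ is a nonempty $K\subseteq S$ such that, for every $a\in K$:

- (S1) every member of $\mathrm{Pa}(S)$ is a parent of $a$ in $\mathcal H$;
- (S2) if a path within $S$ leads from $a$ to $c\ne a$ and has no interior vertex in $K$, then $\mathcal H$ contains $a\leftrightarrow c$.

The pair $(\mathcal G,\mathcal H)$ satisfies the *shield criterion* if every nonempty connected set has a shield. ■

In words, the members of a shield read all the inputs of $S$, and they may be confounded with whatever they reach through the rest of $S$.

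**Theorem 3 (Shield Criterion).**

(a) The criterion can be decided in polynomial time.

(b) It holds if and only if $\mathcal H$ hosts the responses of $\mathcal G$.

(c) If it holds, then $\mathcal H$ hosts $\mathcal G$.

(d) The converse of (c) holds in each of the following cases:

1. $\mathcal H$ has every bidirected edge within each C-component of $\mathcal G$;
2. $\mathcal H$ has no arrow within a C-component of $\mathcal G$;
3. $\mathcal H=\mathcal G$. ■

### 4.1 Finding Shields

Given $S$, let $K_0$ be the set of its members satisfying (S1). Starting from $K=K_0$, repeatedly delete a vertex that violates (S2) for the current $K$. No member of a shield is ever deleted, because a path whose interior avoids $K$ also avoids every shield contained in $K$. This *pruning* therefore ends in a shield if one exists, and in the empty set otherwise.

For each C-component, find a shield, remove it, and recurse on the components that remain. If this fails, the criterion is violated. Suppose that it succeeds, and let $S$ be any nonempty connected set. Take the smallest set $S^*\supseteq S$ visited by the recursion, with shield $K^*$. By minimality and connectedness, $S$ meets $K^*$. Then $S\cap K^*$ is a shield of $S$. This proves Theorem 3(a).

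### 4.2 Sufficiency—Building the Mechanisms

Assume the criterion, and let $\mathcal M$ be positive with CBN $\mathcal G$. We first assemble its experiments into laws on which we can condition.

Fix $T$, a set $A\supseteq\mathrm{Pa}(T)$, and an assignment $x_A$. The *reading* of a vector $w\in\mathrm{Val}(T)$ is the pair $(E,y)$, where $E=\{V_i\in T\cap A:w_i=x_i\}$ and $y=w_{T\setminus A}$. Define a function $\pi_T$ on readings by Möbius inversion of

$$\sum_{E\supseteq F}\pi_T(E,y)=Q[F\cup(T\setminus A)](x_A,y)\qquad(F\subseteq T\cap A). \tag{7}$$

The right side is well defined by Lemma 2. For fixed $A$ and $x_A$, these functions have three properties.

- They are nonnegative. Indeed, $\pi_T(E,y)$ is the probability in $\mathcal M$ that the agreement set at an extension of $(x_A,y)$ meets $T$ in exactly $E\cup(T\setminus A)$.
- Summing out $V_j$ gives $\pi_{T\setminus V_j}$. For $V_j\in A$ this is immediate from (7), and for $V_j\notin A$ it is (F2). In particular, $\pi_T$ is a probability law.
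- By (F1), $\pi_T$ is the product of the laws $\pi_C$ over the components $C$ of $T$.

Say that random functions $(g_i)_{i\in T}$, with arguments in $\mathrm{Pa}(T)$, *match* $T$ if

$$P\big(g_i(x)=x_i\text{ for all }i\in F\big)=Q[F](x)\qquad\text{for all }F\subseteq T\text{ and all }x.$$

By (7) and the second property, this holds exactly when the reading of $g_T(x_A)$ has law $\pi_T$ for every $x_A$.

**Claim.** Every nonempty connected $S$ is matched by random functions $(g_i)_{i\in S}$ that satisfy both conditions of Definition 1 for $\mathcal H$, with $U_i=g_i$.

*Proof.* We use induction on $|S|$. Let $K$ be a shield and put $A=\mathrm{Pa}(S)$. No vertex is its own parent, so (S1) gives $K\cap A=\varnothing$.

Construct the functions for the components of $S\setminus K$ independently of one another. By (F1), together they match $S\setminus K$. Then, with fresh randomness for each $x_A$, draw $g_K(x_A)$ from $\pi_S$ conditioned on the reading of $g_{S\setminus K}(x_A)$. The resulting functions match $S$, and (S1) permits their arguments.

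It remains to check independence. Let $T_1,T_2\subseteq S$ be disjoint, with no bidirected edge of $\mathcal H$ between them. Put $K_t=K\cap T_t$. Let $D_t$ be the union of the components of $S\setminus K$ adjacent to $K_t$, and let $D_0$ be the union of the remaining components.

If $a\in K_1$ is adjacent to a component $C$, then (S2) joins $a$ in $\mathcal H$ to all of $C$ and to all other neighbors of $C$ in $S$. Hence $T_2$ avoids $C$ and its neighbors. The same holds with the indices exchanged. Condition (S2) also shows that $K_1$ and $K_2$ are not adjacent. It follows that

$$K_1\cup D_1,\qquad K_2\cup D_2,\qquad D_0$$

are disjoint and pairwise nonadjacent, and that $T_t\subseteq K_t\cup D_t\cup D_0$.

The law $\pi$ on the union of these three sets is a product. Given $g_{S\setminus K}$, the draws $g_{K_1}(x_A)$ and $g_{K_2}(x_A)$ are thus independent, with laws depending only on $g_{D_1}$ and $g_{D_2}$ respectively. Draws for different $x_A$ are conditionally independent. Therefore $g_{K_1\cup D_1}$, $g_{K_2\cup D_2}$, and the families $g_C$ for components $C\subseteq D_0$ are mutually independent. Within each such $C$, induction makes $g_{T_1\cap C}$ independent of $g_{T_2\cap C}$. So $g_{T_1}$ and $g_{T_2}$ are independent. ■

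Apply the claim independently to the C-components. By (F1) and Lemma 1, the resulting SCM proves Theorem 3(c).

For sufficiency in (b), let the reading be the whole vector $w$, let $\pi_T$ be the law of $W_T(x)$, and let matching mean that $g_T(x)$ has this law. The three properties follow from (R1) and (R2), and the proof of the claim applies unchanged.

### 4.3 Necessity—Turning a Pruning into an Obstruction

Suppose that the criterion fails. We construct a local family that no SCM fitting $\mathcal H$ can have. Lemma 3(c) then supplies one with full support.

If a bidirected edge $a\leftrightarrow c$ of $\mathcal G$ is missing from $\mathcal H$, the parity family $W_a+W_c=0$ suffices. Assume that none is missing, and let $S$ be connected with no shield. Put $A=\mathrm{Pa}(S)$.

Pruning deletes the members of $K_0$ in some order $a_1,\dots,a_r$, possibly with $r=0$. For each $t$ there is a path in $S$ from $a_t$ to a vertex $c_t$ such that $a_t\leftrightarrow c_t$ is absent from $\mathcal H$. Its interior is nonempty and lies in $(S\setminus K_0)\cup\{a_1,\dots,a_{t-1}\}$.

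Begin with the parity family

$$\sum_{i\in S}Y_i=\prod_{j\in A}x_j, \tag{8}$$

where $Y_i$ is the response of $V_i$, and call the bits $Y_i$ for $i\in S$ *marked*. We will append coordinates to the variables. The symbols in (8) continue to denote the original bits.

A member of $K_0$ reads all of $A$, so it could enforce (8) by itself. The following extension is designed to prevent that.

**The extension.** Let $N=2^{|A|}+1$. Consider a marked bit $\varphi$ at $a=a_t$, whose path is $a,b_1,\dots,b_k,c$.

1. Append to $a$ a vector $\sigma\in\{0,1\}^N$, uniform subject to $\sum_j\sigma_j=\varphi$.
2. Append to $c$ an independent uniform index $J\in\{1,\dots,N\}$.
3. Form $\sigma'$ by replacing coordinate $J$ of $\sigma$ with a fresh fair bit.
4. Append to $b_1,\dots,b_k$ vectors $z^1,\dots,z^k$, uniform subject to $\sum_l z^l=\sigma'$. Mark all their bits.

The extension preserves locality. To see this, fix a set $T$.

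- If $T$ contains $a,b_1,\dots,b_k$, then all appended coordinates in $T$ lie in the component of $a$.
- If $T$ omits some $b_l$, then the vectors $z^l$ in $T$ and the index $J$ are independent uniform noise, and $\sigma$ is generated at $a$ alone.
- If $T$ omits $a$, note that $\sigma'$ is uniform given $J$ and all old coordinates. Every appended coordinate in $T$ is again independent uniform noise.

In each case, the new law on $T$ arises from the old one by random maps that act independently on the components of $T$ and do not depend on $x$. Such maps preserve (R1) and (R2).

For $t=r,r-1,\dots,1$, apply the extension to every marked bit at $a_t$. New marks appear only outside $K_0$ or at vertices still to be processed. The procedure therefore ends, having treated every marked bit in $K_0$.

**The contradiction.** Suppose that an SCM fitting $\mathcal H$ has the resulting family. Let $\mathcal X$ consist of the $2^{|A|}$ assignments obtained by varying the original bits of $A$ while fixing everything else. For a coordinate $\varphi$ of the response, put

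$$\Delta\varphi=\sum_{x\in\mathcal X}\varphi(x).$$

We show that $\Delta\varphi=0$ almost surely for every marked bit. A vertex outside $K_0$ ignores some member of $A$, so its terms cancel in pairs.

For a marked bit $\varphi$ at $a_t$, use induction on $t$ and consider its extension. Fix $j$. The event

$$\Omega_j=\{J(x)\ne j\text{ for all }x\in\mathcal X\}$$

has probability at least $1-2^{|A|}/N>0$. On this event, $\sigma_j(x)=\sum_l z^l_j(x)$ throughout $\mathcal X$. The bits $z^l_j$ are marked and lie at vertices already dealt with, so $\Delta\sigma_j=0$ almost surely on $\Omega_j$.

But $\Delta\sigma_j$ is a function of $U_{a_t}$, while $\Omega_j$ is determined by $U_{c_t}$, and these are independent. Hence $\Delta\sigma_j=0$ almost surely. Summing over $j$ gives $\Delta\varphi=0$.

Summing (8) over $\mathcal X$ now gives $0=1$. This completes Theorem 3(b).

**Returning to Layer 2.** In case 1 of Theorem 3(d), condition (S2) always holds. Thus $K_0=\varnothing$, no extension is made, and all variables are binary. By Lemma 1, an SCM with the same experiments would have the same responses.

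In case 2, first suppose that an edge of $\mathcal G$ is missing from $\mathcal H$. Then there is a binary counterexample: the one above for a bidirected edge, or (8) with a singleton $S$ for an arrow. Otherwise neither graph has an arrow within $S$. Both in our family and in any SCM fitting $\mathcal H$, the law of $W_S(x)$ then does not depend on $x_S$, so

$$P(W_S(x)=w)=Q[S](w,x_{\mathbf V\setminus S}).$$

These laws are all that the contradiction used.

In both cases, Lemma 3 turns the obstruction into a positive SCM with CBN $\mathcal G$. Case 3 is proved next.

### 4.4 When the Two Readings Agree

**Corollary 1 (Converse of the SCM–CBN Connection).** A graph hosts itself if and only if it contains neither of these patterns:

1. an edge $a\leftrightarrow b$ such that neither of $\mathrm{Pa}(a),\mathrm{Pa}(b)$ contains the other;
2. a path $a\leftrightarrow b\leftrightarrow c$, without $a\leftrightarrow c$, such that $\mathrm{Pa}(a)\not\subseteq\mathrm{Pa}(b)$.

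If either pattern occurs, there is a counterexample with binary variables.

*Proof.* In pattern 1, the set $S=\{a,b\}$ has $K_0=\varnothing$, and (8) is a binary obstruction.

In pattern 2, choose $p\in\mathrm{Pa}(a)\setminus\mathrm{Pa}(b)$ and use the parity family $W_a+W_b+x_pW_c=0$. In an SCM fitting $\mathcal G$, the response $W_b$ ignores $x_p$. As in Example 1, a function of $U_a$ then equals a fair bit determined by $U_c$, which contradicts independence. Lemmas 1 and 3 give positive counterexamples in both cases.

Now exclude both patterns, and let $S$ be connected. Choose $v_0\in S$ whose parent set is maximal under inclusion. Let $v_0,\dots,v_k$ be a shortest path in $S$ to any other vertex. The absence of pattern 1 and maximality give $\mathrm{Pa}(v_1)\subseteq\mathrm{Pa}(v_0)$. The absence of pattern 2 gives $\mathrm{Pa}(v_{j+1})\subseteq\mathrm{Pa}(v_j)$ for $1\le j<k$. Hence

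$$K=\{a\in S:\mathrm{Pa}(a)=\mathrm{Pa}(S)\}$$

contains $v_0$ and satisfies (S1).

If $a\in K$ is adjacent to $b\in S\setminus K$, then the absence of pattern 2 makes $a$ adjacent to every other neighbor of $b$. Repeating this along a path gives (S2). The shield criterion therefore holds, and Theorem 3(c) applies. We have also shown that a graph hosting itself satisfies the criterion, which is case 3 of Theorem 3(d). ■

**Example 2.** Markovian graphs, the bow graph, and the front-door graph host themselves. The instrumental graph contains pattern 1. The napkin graph $W\to Z\to X\to Y$, with $X\leftrightarrow W\leftrightarrow Y$, contains pattern 2. ■

**Corollary 2 (Optimality of Theorem 1).** Let $\mathcal M$ be a positive SCM on $n$ variables. Suppose that every graph fitted by an SCM $\mathcal M'\sim_2\mathcal M$ has $\binom n2$ edges of each kind. Then every CBN for $\mathcal M$ has at least $n-1$ edges of each kind.

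*Proof.* Number the vertices of a CBN $\mathcal G$ topologically, and let $C_i$ be the component of $V_i$ in $\{V_1,\dots,V_i\}$. Form $\mathcal H$ by giving $V_i$ the parents $\mathrm{Pa}(C_i)$ and a bidirected edge to each other member of $C_i$. The last vertex of any connected set is then a shield of it, so $\mathcal H$ hosts $\mathcal G$. By hypothesis, $\mathcal H$ is complete.

The graphs $\mathcal G$ and $\mathcal H$ have the same C-components and the same childless vertices. Thus $\mathcal G$ has one C-component and $n-1$ vertices with children. ■

## 5 Conclusions

The diagram of an SCM is always a CBN for its experiments, but a sparse CBN gives no assurance that the mechanisms are sparse. A CBN with $2(n-1)$ edges can force all $n(n-1)$ possible edges, and $2(n-1)$ is the smallest number that can. Almost all edges can be forced even when constant error is tolerated. The experiments in these examples come from ordinary positive SCMs, so every do-calculus derivation in the sparse graph remains valid. What fails is the reading of its missing edges as missing mechanisms. Corollary 1 identifies exactly the graphs for which that reading is always available.

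Two questions remain. We have not determined whether the shield criterion is necessary at Layer 2 outside the three cases of Theorem 3(d). The obstruction of Section 4.3 uses many-valued responses, which ordinary experiments reveal only in part. Also, the construction of Section 4.2 uses dependent exogenous variables. If every bidirected edge must instead come from mutually independent confounders, our lower bounds still hold, but we make no claim of sufficiency.
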